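# Semidefinite Representability of Quadratic Programs with Second-Order Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Some nonconvex quadratic programs can be rewritten exactly as semidefinite programs. This happens when the closed convex hull of the points $(w,ww^\top)$, with $w$ feasible, is a projection of a set defined by a linear matrix inequality. An ellipsoid of any dimension has this property. We ask whether one second-order cone complementarity constraint has it too.

We prove that it does not, once the cone has dimension at least three. More generally, let $C\subseteq\mathbb R^n$ be a closed convex set that has interior points and contains no line. The hull associated with the optimality conditions over $C$ has a semidefinite representation if and only if $C$ is a polyhedron and $n\le 3$. For a product of second-order cones with a factor of dimension at least three, the obstruction survives Chen–Mangasarian smoothing. It also survives restriction to a compact neighborhood of the origin, where semidefinite approximations of increasing accuracy must grow in size without bound.

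## 1 Introduction

When the follower in a bilevel program protects itself against ellipsoidal uncertainty, its problem becomes a second-order cone program. Passing to the optimality conditions gives a Mathematical Program with Second-Order Cone Complementarity Constraints (MPSOCCC). Ejiri [9] derived this model and proved that a smoothing method based on [11] leads to stationary points. Later work has treated symmetric cones [19], optimality conditions [20] and augmented Lagrangian methods [13]. These results concern stationarity, which does not certify global optimality.

For quadratic objectives, a standard route to global optimality is to linearize the objective in the variables $(w,ww^\top)$ and convexify the feasible set in those variables. Bai, Mitchell and Pang [2] obtained convex reformulations of conic complementarity programs over generalized completely positive cones. Such a reformulation can be passed to a semidefinite programming solver only if the convex set has a semidefinite representation.

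There are good reasons to expect a representation for a single second-order cone. The S-lemma gives one for quadratic functions on an ellipsoid and for quadratic forms on a second-order cone; see [18]. One is also known for a second-order cone cut by two complementary linear inequalities [7]. Nor is computational hardness an obstacle. A single second-order cone complementarity condition consists of five linear or quadratic constraints. Quadratic programs over a ball with a fixed number of such constraints can be solved in polynomial time, up to a prescribed tolerance in feasibility and optimality [3].

In the negative direction, Scheiderer [17] found the first convex semialgebraic sets without semidefinite representations. Bodirsky, Kummer and Thom [5] showed that the copositive cone of order at least five is such a set, and Nishijima [15] extended this to symmetric cones of rank at least five. A second-order cone has rank two, so these results do not settle our question.

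In this paper, we answer the question for the optimality conditions over any closed convex set $C\subseteq\mathbb R^n$ that has interior points and contains no line. A representation exists exactly when $C$ is a polyhedron and $n\le3$. In particular, none exists for the three-dimensional second-order cone or for a disc in the plane. To our knowledge, even these two cases are new.

We use Scheiderer's principle that a semidefinite representation forces uniform sum-of-squares identities, in the form with semialgebraic functions given in [10]. The use of fractional exponents comes from [5]. Our contribution is an obstruction located where a curved boundary meets a vanishing multiplier. It is expressed by an explicit quartic in two variables, which we realize through quadratic inequalities valid on the whole constraint set.

Section 2 fixes notation and collects tools. Section 3 proves the local obstruction. Section 4 gives the classification and applies it to MPSOCCC and its smoothing. Section 5 discusses the scope of the results.

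## 2 Preliminaries

### 2.1 Equilibrium constraints and their lifted hulls

For a closed convex set $C\subseteq\mathbb R^n$, define the closed set

$$G(C):=\{(y,\eta)\mid y\in C,\ \ \eta^\top(x-y)\ge0\ \text{ for all }x\in C\}.$$

A point $y$ minimizes a differentiable convex function over $C$ exactly when $y$ and the gradient at $y$ form a pair in $G(C)$. With $P_C$ denoting the projection onto $C$, we also have

$$G(C)=\{(P_C(x),\,P_C(x)-x)\mid x\in\mathbb R^n\}.\tag{1}$$

If $C$ is a cone with dual cone $C^*$, then $G(C)$ is the complementarity set $\{(y,\eta)\in C\times C^*\mid y^\top\eta=0\}$. The constraint of MPSOCCC is obtained for

$$\mathcal K=\mathcal K^{l_1}\times\cdots\times\mathcal K^{l_s},\qquad \mathcal K^l:=\{(y_1,y_2)\in\mathbb R\times\mathbb R^{l-1}\mid y_1\ge\|y_2\|\}.$$

Our classification uses the following assumption.

**A 1.** *The set $C\subseteq\mathbb R^n$ is closed and convex, has nonempty interior, and contains no line.*

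For a set $S\subseteq\mathbb R^N$, put

$$\phi(w):=(w,ww^\top),\qquad H(S):=\operatorname{cl}\operatorname{conv}\phi(S).$$

We call $H(S)$ the *lifted hull* of $S$. Minimizing a quadratic function over $S$ gives the same value as minimizing the corresponding affine function over $H(S)$.

Let $\operatorname{Pos}(S)$ be the cone of polynomials of degree at most two that are nonnegative on $S$. Let $\operatorname{COP}(S)$ be the subcone of homogeneous quadratic forms. Thus $\operatorname{COP}(\mathbb R^m_+)$ is the usual copositive cone.

### 2.2 Semidefinite representations

Let $\mathcal S^k_+$ be the cone of positive semidefinite matrices of order $k$. A set $R$ has a *lift of size $k$* if $R=\pi(\mathcal S^k_+\cap\mathcal L)$ for an affine subspace $\mathcal L$ and an affine map $\pi$. We say that $R$ is *representable* if it has a lift of some size. Such sets are also called spectrahedral shadows, and they are semialgebraic. Taking affine images or affine sections does not increase the size of a lift.

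We use the following standard facts [14].

**Property 1.** *Representability is preserved by affine images and preimages, finite intersections, closures, conic hulls, dual cones, and convex hulls of finite unions. In particular, $H(S)$ is representable if and only if $\operatorname{Pos}(S)$ is.*

The next statement combines the theorem of Diananda [8] for $m\le4$ with that of Bodirsky, Kummer and Thom [5] for $m\ge5$.

**Proposition 1.** *The cone $\operatorname{COP}(\mathbb R^m_+)$ is representable if and only if $m\le4$.*

Suppose that $R=\pi(\mathcal S^k_+\cap\mathcal L)$ is nonempty and that $\ell$ is an affine function with $\ell\ge0$ on $R$. Restrict the problem of minimizing $\ell\circ\pi$ to the smallest face of $\mathcal S^k_+$ containing $\mathcal S^k_+\cap\mathcal L$. Slater's condition then holds, and conic duality gives $Y\in\mathcal S^{k+1}_+$ with

$$\ell(\pi(X))=\langle Y,\operatorname{diag}(X,1)\rangle\qquad\text{for all }X\in\mathcal S^k_+\cap\mathcal L.\tag{2}$$

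This is the factorization argument of [12]. We need two consequences. The first is due to Scheiderer [17]; see also [10].

**Lemma 1.** *Let $R$ be representable, and let $\psi:T\to R$ be a semialgebraic map. There is a finite-dimensional space $U$ of semialgebraic functions on $T$ with the following property. For every affine function $\ell\ge0$ on $R$, the function $\ell\circ\psi$ is a sum of squares of elements of $U$.*

*Proof.* By semialgebraic choice [4], there is a semialgebraic map $X:T\to\mathcal S^k_+\cap\mathcal L$ with $\pi\circ X=\psi$. Let $U$ be spanned by the entries of $W:=\operatorname{diag}(X,1)^{1/2}$. Then (2) gives $\ell\circ\psi=\|Y^{1/2}W\|_F^2$. □

The second consequence rests on rescaling positive semidefinite factorizations, an idea taken from [6].

**Lemma 2.** *Suppose that sets $R_j$ have lifts of size at most $k$ and converge in Hausdorff distance to a nonempty compact convex set $R$. Then $R$ is representable.*

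*Proof.* Let $\mathcal A$ be the set of affine functions $\ell$ with $0\le\ell\le1$ on $R$. We claim that there are matrices $X(x),Y(\ell)\in\mathcal S^{k+1}_+$ such that

$$\ell(x)=\langle X(x),Y(\ell)\rangle,\quad \operatorname{tr}X(x)\le k+1,\quad\operatorname{tr}Y(\ell)\le2\qquad(x\in R,\ \ell\in\mathcal A).$$

By Tychonoff's theorem, it suffices to prove this for finitely many points $x^i$ and functions $\ell^h$.

Choose $x^i_j\in R_j$ tending to $x^i$. Choose $\delta_j\to0$ such that every $\ell^h+\delta_j$ is nonnegative on $R_j$. For fixed $j$, formula (2) gives positive semidefinite matrices $X^i,Y^h$ with

$$\ell^h(x^i_j)+\delta_j=\langle X^i,Y^h\rangle .$$

Compress these matrices to the sum of the ranges of the $X^i$. Let $\bar X$ maximize the determinant over the convex hull of the $X^i$. After mutually dual congruences of the two families, we may assume that $\bar X=I$. Optimality of $\bar X$ gives $\operatorname{tr}(X^i-I)\le0$. Also, for large $j$,

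$$\operatorname{tr}Y^h=\langle\bar X,Y^h\rangle\le\max_i\langle X^i,Y^h\rangle\le2 .$$

Padding with zeros and passing to a convergent subsequence in $j$ proves the claim.

Since the inequalities $\ell\ge0$, $\ell\in\mathcal A$, define $R$, we obtain

$$R=\{x\mid \text{there is }X\succeq0\text{ with }\ell(x)=\langle X,Y(\ell)\rangle\text{ for all }\ell\in\mathcal A\}.$$

The equations define an affine subspace in $(x,X)$, so $R$ is representable. □

## 3 The obstruction at a curved boundary point

We begin with a family of quartics that are not sums of squares, even when roots of one variable are allowed.

**Lemma 3.** *Let $b$ be a real polynomial of degree at most two that takes a negative value. For every positive even integer $d$, the polynomial*

$$f_b(\theta,u):=(u^2-1)^2+\theta\,b(u)+\theta^2u^2$$

*is not a sum of squares in $\mathbb R[\theta^{1/d},\theta^{-1/d},u]$.*

*Proof.* Suppose that $f_b=\|\sum_\alpha\theta^\alpha g_\alpha(u)\|^2$, where $\alpha$ runs over finitely many multiples of $1/d$ and the $g_\alpha$ are vector-valued polynomials. Extreme terms in a sum of squares cannot cancel. Hence $\deg g_\alpha\le2$, and $g_\alpha=0$ unless $0\le\alpha\le1$. The same principle gives three further restrictions.

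1. The coefficient of $u^4$ in $f_b$ is the constant $1$. Hence $\deg g_\alpha\le1$ for $\alpha>0$.
2. The polynomials $f_b(\theta,\pm1)$ are divisible by $\theta$. Hence $g_\alpha(\pm1)=0$ for $\alpha<1/2$.
3. The polynomial $f_b(\theta,0)$ has degree at most one. Hence $g_1(0)=0$.

Therefore $g_\alpha=0$ for $0<\alpha<1/2$. Moreover, $g_0=(u^2-1)v_0$ and $g_1=uv_1$ with constant vectors $v_0,v_1$. Comparing coefficients of $\theta$, we find

$$b(u)=\|g_{1/2}(u)\|^2+2u(u^2-1)\,v_0^\top v_1 .$$

Both $b$ and $\|g_{1/2}\|^2$ have degree at most two, so $v_0^\top v_1=0$. Then $b\ge0$ everywhere, a contradiction. □

Next we show that semialgebraic functions, magnified at a general point of the edge $\theta=0$, produce only the squares excluded by Lemma 3. Put $B:=[1,2]\times[-1,1]$.

**Lemma 4.** *Let $I$ be an open interval, and let $U$ be a finite-dimensional space of semialgebraic functions on $(0,\theta_0)\times I$. There are $u_0\in I$ and a positive even integer $d$ with the following property. Suppose that $h_\varepsilon$ is a sum of squares of elements of $U$ for each small $\varepsilon>0$, and that*

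$$h_\varepsilon(\varepsilon^d\theta,\,u_0+\varepsilon u)\longrightarrow f(\theta,u)\qquad(\varepsilon\to0)$$

*uniformly on $B$, where $f$ is a polynomial. Then $f$ is a sum of squares in $\mathbb R[\theta^{1/d},\theta^{-1/d},u]$.*

*Proof.* We use Puiseux's theorem with a parameter [16]. There are $u_0\in I$, an even $d$ and an integer $N$ such that every $h\in U$ has a convergent expansion

$$h(\tau^d,u_0+v)=\sum_{i\ge-N,\ j\ge0}c_{ij}\tau^iv^j\tag{3}$$

for small $\tau>0$ and small $|v|$.

We recall the reason. Outside a curve, each member of a basis of $U$ is continuous and is a root of a square-free polynomial with coefficients in $\mathbb R[\theta,u]$. For all but finitely many $u_0$, the curve avoids $(0,\delta)\times(u_0-\delta,u_0+\delta)$ for some $\delta>0$. Again for all but finitely many $u_0$, the leading coefficient and the discriminant are powers of $\theta$ times polynomials not vanishing at $(0,u_0)$. The complex roots then form a finite covering of a polydisc with $\{\theta=0\}$ removed, and they grow at most like a power of $1/|\theta|$. This yields (3).

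Identify the elements of $U$ with their expansions. For a nonzero expansion, its *order* is the least value of $i+j$ that occurs. Its *initial form* is the finite sum of the terms of that order.

Choose a basis $h_1,\dots,h_r$ adapted to the filtration by order, so that its initial forms are linearly independent. Let $m_i$ be the order of $h_i$, and put

$$z_\varepsilon(\theta,u):=\big(\varepsilon^{-m_i}h_i(\varepsilon^d\theta,u_0+\varepsilon u)\big)_{i=1}^r .$$

Uniformly on $B$, the vector $z_\varepsilon$ tends to the vector $z_0$ of initial forms evaluated at $(\theta^{1/d},u)$.

By hypothesis, there are matrices $\Gamma_\varepsilon\succeq0$ with

$$h_\varepsilon(\varepsilon^d\theta,u_0+\varepsilon u)=z_\varepsilon^\top\Gamma_\varepsilon z_\varepsilon\qquad\text{on }B.$$

Integrating over $B$ shows that $\langle\Gamma_\varepsilon,\int_Bz_\varepsilon z_\varepsilon^\top\rangle$ is bounded. Since $\int_Bz_0z_0^\top$ is positive definite, the matrices $\Gamma_\varepsilon$ are bounded. An accumulation point $\Gamma\succeq0$ satisfies $f=z_0^\top\Gamma z_0$ on $B$, and hence identically. □

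We call a boundary point $\bar y$ of $C$ *curved* if the boundary is a real-analytic hypersurface near $\bar y$ and its second fundamental form at $\bar y$ is not zero. Curvature in one direction is enough.

**Theorem 1.** *Let $C$ be a closed convex semialgebraic set with nonempty interior. Let $\bar y$ be a curved point of $C$, and let $\mathcal N$ be a neighborhood of $(\bar y,0)$. Then no representable set $R$ satisfies*

$$\phi(G(C)\cap\mathcal N)\subseteq R\subseteq H(G(C)).$$

*In particular, $H(S)$ is not representable whenever $G(C)\cap\mathcal N\subseteq S\subseteq G(C)$.*

*Proof.* Suppose that such a set $R$ exists. We construct quadratic functions that are nonnegative on $G(C)$ and that tend, after magnification, to $f_b$ with $b(u)=(u-2)(u-3)$.

**Step 1. A surface in $G(C)$.** Let $e_1$ be a tangent direction at $\bar y$ with nonzero curvature. Let $e_2$ point from $\bar y$ to an interior point of $C$. On the plane

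$$\Pi:=\{\bar y+se_1+te_2\},$$

use the coordinates $(s,t)$. Near $\bar y$, the set $C\cap\Pi$ is given by $t\ge g(s)$, where $g$ is analytic and semialgebraic and $g''>0$.

Let $y(u)$ be the point with coordinates $(u,g(u))$. Let $\nu(u)$ be the inward normal to $C$ at $y(u)$, normalized by $e_2^\top\nu(u)=1$. Then $e_1^\top\nu(u)=-g'(u)$. On a small set $(0,\theta_0)\times I$, the semialgebraic map

$$w(\theta,u):=(y(u),\theta\nu(u))$$

takes its values in $G(C)\cap\mathcal N$.

Apply Lemma 1 to $\phi\circ w$. It gives a space $U$ such that

$$F\circ w\text{ is a sum of squares of elements of }U\quad\text{for every }F\in\operatorname{Pos}(G(C)).\tag{4}$$

Take $u_0$ and $d$ from Lemma 4. Move the origin of $\Pi$ to $y(u_0)$, replace $e_1$ by $e_1+g'(u_0)e_2$, and shift the parameter $u$. Apart from this shift, the map $w$ is unchanged. We may therefore assume that

$$u_0=0,\qquad g(u)=\kappa u^2+O(u^3),\qquad\kappa>0.$$

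**Step 2. The quadratic functions.** Extend the coordinate $t$ to an affine function on $\mathbb R^n$. Let $y_\varepsilon\in\Pi$ have coordinates $(5\varepsilon/2,\,6\kappa\varepsilon^2)$. For small $\varepsilon$, this point lies just outside $C$. Define

$$F_\varepsilon(y,\eta):=\Big(\frac{t(y)}{\kappa\varepsilon^2}-1\Big)^2+\frac{\eta^\top(y_\varepsilon-y)}{\kappa\varepsilon^{d+2}}+\Big(\frac{e_1^\top\eta}{2\kappa\varepsilon^{d+1}}\Big)^2 .$$

Substitution gives

$$F_\varepsilon\big(y(\varepsilon u),\varepsilon^d\theta\,\nu(\varepsilon u)\big)=p_\varepsilon(u)^2+\theta\,b_\varepsilon(u)+\theta^2q_\varepsilon(u)^2,\tag{5}$$

where

$$p_\varepsilon(u)=\frac{g(\varepsilon u)}{\kappa\varepsilon^2}-1,\qquad q_\varepsilon(u)=\frac{g'(\varepsilon u)}{2\kappa\varepsilon},$$

$$b_\varepsilon(u)=\frac{6\kappa\varepsilon^2-g(\varepsilon u)-\varepsilon g'(\varepsilon u)(5/2-u)}{\kappa\varepsilon^2}.$$

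Uniformly on bounded intervals,

$$p_\varepsilon\to u^2-1,\qquad q_\varepsilon\to u,\qquad b_\varepsilon\to(u-2)(u-3).\tag{6}$$

**Step 3. Nonnegativity when $y\in\Pi$.** We claim that, for small $\varepsilon$, we have $F_\varepsilon(y,\eta)\ge0$ for all $(y,\eta)\in G(C)$ with $y\in\Pi$. Only the case $\eta^\top(y_\varepsilon-y)<0$ needs proof.

In that case, the affine function $\ell(x):=\eta^\top(x-y)$ is nonnegative on $C$ and negative at $y_\varepsilon$. Put $\xi_i:=e_i^\top\eta$. The point $y(5\varepsilon/2)\in C$ equals $y_\varepsilon$ plus a positive multiple of $e_2$, because $(5/2)^2>6$. Hence $\xi_2>0$.

Let $\sigma:=-\xi_1/\xi_2$. The inequality $\ell(y(\varepsilon u))>\ell(y_\varepsilon)$ reads

$$g(\varepsilon u)-6\kappa\varepsilon^2>\sigma\varepsilon(u-5/2).$$

Taking $u=3/2$ and $u=7/2$, we obtain

$$\frac{15}{8}+o(1)<\frac{\sigma}{2\kappa\varepsilon}<\frac{25}{8}+o(1),$$

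where the error terms do not depend on $(y,\eta)$. By (6), it follows that $\sigma=g'(\varepsilon u)$ for some $u\in[3/2,7/2]$.

Since $g''>0$, the point $y(\varepsilon u)$ is a strict local minimizer of $\ell$ on the convex set $C\cap\Pi$. It is therefore the unique global minimizer. As $y$ is also a minimizer, we have $y=y(\varepsilon u)$.

For $y\in\Pi$, the value $F_\varepsilon(y,\eta)$ depends on $\eta$ only through $(\xi_1,\xi_2)$. Hence it equals the right-hand side of (5) with $\theta=\xi_2/\varepsilon^d>0$. On $[3/2,7/2]$ we have $2u(u^2-1)\ge15/4$ and $(u-2)(u-3)\ge-1/4$. Thus

$$F_\varepsilon(y,\eta)\ge\theta\big(2|p_\varepsilon(u)q_\varepsilon(u)|+b_\varepsilon(u)\big)\ge\theta\big(7/2+o(1)\big)\ge0 .$$

**Step 4. Nonnegativity on all of $G(C)$.** Fix a small $\varepsilon$. For $(y,\eta)\in G(C)$,

$$\eta^\top(y_\varepsilon-y)\ge\eta^\top\big(y_\varepsilon-P_C(y_\varepsilon)\big)\ge-\|\eta\|\operatorname{dist}(y_\varepsilon,C).$$

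Therefore $F_\varepsilon+\varepsilon(1+\|y\|^2+\|\eta\|^2)$ is coercive on $G(C)$. The subset of $G(C)$ on which it is nonpositive is compact. By Step 3, this subset contains no point with $y\in\Pi$. Consequently, for a sufficiently large constant $M_\varepsilon$,

$$\tilde F_\varepsilon:=F_\varepsilon+\varepsilon(1+\|y\|^2+\|\eta\|^2)+M_\varepsilon\operatorname{dist}(y,\Pi)^2\in\operatorname{Pos}(G(C)).$$

By (4), the function $h_\varepsilon:=\tilde F_\varepsilon\circ w$ is a sum of squares of elements of $U$. The distance term vanishes on the image of $w$. Hence (5) and (6) show that $h_\varepsilon(\varepsilon^d\theta,\varepsilon u)$ tends uniformly on $B$ to $f_b$ with $b(u)=(u-2)(u-3)$. Lemma 4 now contradicts Lemma 3. □

**Example 1.** Let a leader choose $x\in[-2,2]^2$, and let the follower choose the point $y$ of the unit disc nearest to $x$. The follower's problem is strongly convex and has one second-order cone constraint. By (1) and Theorem 1, the lifted hull of the feasible pairs $(x,y)$ is not representable.

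The same lemmas also give a nonrepresentable convex set of small dimension.

**Example 2.** Consider the closed convex hull in $\mathbb R^9$ of

$$\{(u,u^2,u^3,u^4,\theta,\theta u,\theta^2,\theta^2u,\theta^2u^2)\mid\theta\ge0,\ u\in\mathbb R\}.$$

Take $b(u)=u+1$. Then $f_b\ge0$ for $\theta\ge0$. This is clear for $u\ge-1$, and for $u<-1$ it follows from $2|u|(u^2-1)\ge4|u+1|$.

For all $u_0$, $d$ and $\varepsilon>0$, the polynomial $f_b(\theta/\varepsilon^d,(u-u_0)/\varepsilon)$ is thus a nonnegative affine function of the nine coordinates. Lemmas 1, 3 and 4 show that the hull is not representable. For comparison, the smallest example in [17] has dimension 14.

## 4 Classification and consequences for MPSOCCC

We now determine all sets satisfying A1 for which a representation exists. The positive part follows the triangulation argument of Anstreicher and Burer [1].

**Theorem 2.** *Assume that A1 holds. Then $H(G(C))$ is representable if and only if $C$ is a polyhedron and $n\le3$.*

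*Proof.* We distinguish three cases.

**Case 1. $C$ is not a polyhedron.** Suppose that $H(G(C))$ is representable. Its projection onto the $y$-coordinates is $C$, so $C$ is semialgebraic. The boundary points near which the boundary is an analytic hypersurface form a dense semialgebraic subset of the boundary. This subset has finitely many connected components [4].

If no point were curved, each component would lie in a supporting hyperplane. The whole boundary would then lie in finitely many supporting hyperplanes. The interior of the polyhedron defined by the corresponding half-spaces is connected, contains $\operatorname{int}C$, and contains no boundary point of $C$. Hence $C$ would equal that polyhedron.

Thus $C$ has a curved point, which contradicts Theorem 1.

**Case 2. $C$ is a polyhedron and $n\le3$.** For a nonempty face $F$ of $C$, let $N_F$ be the cone of inward normals at a relative interior point of $F$. Then $G(C)$ is the finite union of the polyhedra $F\times N_F$. Each has dimension $n$ and, by A1, contains no line.

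The closed cone generated by $\{1\}\times F\times N_F$ is therefore a finite union of simplicial cones of dimension $n+1\le4$. A polynomial belongs to $\operatorname{Pos}(G(C))$ exactly when its homogenization is nonnegative on all these simplicial cones. Proposition 1 and Property 1 give a representation.

**Case 3. $C$ is a polyhedron and $n\ge4$.** Suppose that $H(G(C))$ is representable. The members of $\operatorname{Pos}(G(C))$ that do not depend on $\eta$ form the cone $\operatorname{Pos}(C)$, which is thus representable.

Let $m:=n+1$, and let $\hat C\subseteq\mathbb R^m$ be the closed cone generated by $\{1\}\times C$. It is pointed and has nonempty interior. By homogenization and duality, the convex cone generated by $\{xx^\top\mid x\in\hat C\}$ has a lift of some size $k$.

Choose faces $\{0\}=F_0\subset F_1\subset\cdots\subset F_m=\hat C$ with $\dim F_i=i$. Choose $v_j\in F_j\setminus F_{j-1}$. Choose linear functions $\ell_i\ge0$ on $\hat C$ whose zero sets in $\hat C$ are $F_{i-1}$. Then $\ell_i(v_j)=0$ for $i>j$, and $\ell_j(v_j)>0$. We may therefore use $\ell_1,\dots,\ell_m$ as coordinates, in which $\hat C\subseteq\mathbb R^m_+$.

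Let $D_\rho:=\operatorname{diag}(\rho,\rho^2,\dots,\rho^m)$. As $\rho\to\infty$, the direction of $D_\rho v_j$ tends to the $j$th coordinate direction. Hence the sets

$$\Delta_\rho:=\Big\{x\in D_\rho\hat C\ \Big|\ \sum_ix_i=1\Big\}$$

converge in Hausdorff distance to the standard simplex $\Delta$.

Each set $\operatorname{conv}\{xx^\top\mid x\in\Delta_\rho\}$ is an affine section of a linear image of the cone above, so it has a lift of size $k$. By Lemma 2, the limit $\operatorname{conv}\{xx^\top\mid x\in\Delta\}$ is representable. Its dual cone is $\operatorname{COP}(\mathbb R^m_+)$. Since $m\ge5$, this contradicts Proposition 1. □

By Property 1, the negative cases cannot be repaired by branching. However $G(C)$ is written as a finite union of subsets, at least one subset has a nonrepresentable lifted hull.

For cones, one may hope to do better by considering homogeneous objectives only. This gains one dimension in the polyhedral case and nothing otherwise.

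**Theorem 3.** *Let $K\subseteq\mathbb R^n$ be a cone satisfying A1. Then $\operatorname{COP}(G(K))$ is representable if and only if $K$ is polyhedral and $n\le4$.*

*Proof.* If $K$ is polyhedral and $n\le4$, then $G(K)$ is a finite union of simplicial cones of dimension at most four. Proposition 1 gives a representation.

For the converse, we may assume that $n\ge2$. Choose orthonormal coordinates $y=(y_0,y')$ and $\eta=(\eta_0,\eta')$ with $(1,0)\in\operatorname{int}K^*$. The set $C:=\{y'\mid(1,y')\in K\}$ is a compact convex subset of $\mathbb R^{n-1}$ with nonempty interior. For $y_0=1$, we have

$$(y,\eta)\in G(K)\iff(y',\eta')\in G(C)\ \text{ and }\ \eta_0=-\eta'^\top y'.\tag{7}$$

To a polynomial $q(y',\eta')$ of degree at most two, associate the quadratic form

$$\hat q(y,\eta):=y_0^2\,q(y'/y_0,\eta'/y_0).$$

By (7) and scaling, $q\ge0$ on $G(C)$ if and only if $\hat q\ge0$ at all points of $G(K)$ with $y\ne0$.

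In that case, $\hat q(0,\eta)\ge0$ as well. Indeed, take $y'$ minimizing $\eta'^\top x$ over $x\in C$. Then

$$\hat q(0,\eta)=\lim_{\delta\downarrow0}\delta^2q(y',\eta'/\delta)\ge0.$$

Thus $\operatorname{Pos}(G(C))$ is a linear preimage of $\operatorname{COP}(G(K))$. If the latter is representable, Theorem 2 shows that $C$ is a polytope and $n-1\le3$. □

Finally, we return to the product $\mathcal K$ of second-order cones and to the smoothing used in [9, 11]. Let $\hat g$ be a continuously differentiable convex function with $0<\hat g'<1$, such that $\hat g(\alpha)-\max\{0,\alpha\}\to0$ as $|\alpha|\to\infty$. In each block, $P_{\mathcal K}$ replaces every spectral value $\lambda$ by $\max\{0,\lambda\}$. The smoothed projection $P_{\mathcal K,\mu}$ replaces it by $\mu\hat g(\lambda/\mu)$. The smoothed constraint set is

$$G_\mu:=\{(y,\eta)\mid y=P_{\mathcal K,\mu}(y-\eta)\}.$$

**Theorem 4.** *The set $H(G(\mathcal K))$ is representable if and only if $l_i\le2$ for all $i$ and $l_1+\cdots+l_s\le3$. Moreover, if $l_i\ge3$ for some $i$, then the following statements hold.*

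1. *For every such $\hat g$ and every $\mu>0$, the set $H(G_\mu)$ is not representable.*
2. *Let $X$ be a compact neighborhood of the origin, and let $S_X:=\{(y,\eta)\in G(\mathcal K)\mid y-\eta\in X\}$. Then $H(S_X)$ is not representable. If sets with lifts of sizes $k_j$ converge to $H(S_X)$ in Hausdorff distance, then $k_j\to\infty$.*

*Proof.* The cone $\mathcal K$ is polyhedral exactly when all $l_i\le2$. The first assertion is therefore a case of Theorem 2. From now on, assume that some $l_i\ge3$.

For statement 1, note that $0\le\hat g(\alpha)-\max\{0,\alpha\}\le\hat g(0)$. Hence $P_{\mathcal K,\mu}-P_{\mathcal K}$ is bounded. By (1), the sets $G_\mu$ and $G(\mathcal K)$ are at finite Hausdorff distance.

Let $\mathcal Q$ be the cone of homogeneous quadratic parts of members of $\operatorname{Pos}(G_\mu)$. For $w\in G(\mathcal K)$, evaluate a member of $\operatorname{Pos}(G_\mu)$ at points of $G_\mu$ within bounded distance of $\rho w$, and let $\rho\to\infty$. This shows that $\mathcal Q\subseteq\operatorname{COP}(G(\mathcal K))$.

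Conversely, if $Q\in\operatorname{COP}(G(\mathcal K))$ and $\delta>0$, then $Q+\delta\|\cdot\|^2$ is bounded below on $G_\mu$. It therefore belongs to $\mathcal Q$. Thus

$$\operatorname{cl}\mathcal Q=\operatorname{COP}(G(\mathcal K)).$$

A representation of $H(G_\mu)$ would give one of this cone, contrary to Theorem 3.

For statement 2, choose $\bar y\in\operatorname{int}X$ whose $i$th block is a nonzero boundary point of $\mathcal K^{l_i}$ and whose other blocks are interior points. This is a curved point of $\mathcal K$. Theorem 1, with $\mathcal N=\{(y,\eta)\mid y-\eta\in X\}$, shows that $H(S_X)$ is not representable.

By (1), the set $S_X$ is compact, and hence so is $H(S_X)$. If $(k_j)$ had a bounded subsequence, Lemma 2 would give a representation of $H(S_X)$. □

## 5 Concluding remarks

We have classified the closed convex sets, with interior points and without lines, whose optimality conditions have a semidefinitely representable lifted hull. They are the polyhedra of dimension at most three. In particular, one complementarity condition on $\mathcal K^3$ already has no exact semidefinite description in the lifted variables, and smoothing does not restore one.

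The results concern a single description that works for all quadratic objectives. They do not prevent a relaxation from being tight for a particular objective. Additional constraints that restrict $(y,\eta)$ to a smaller set may also remove the obstruction.

Theorem 4 shows that the size of semidefinite approximations must tend to infinity, but it gives no rate. It remains open whether, for one second-order cone and $X$ the unit ball, accuracy $\varepsilon$ can be achieved with a lift of size polynomial in the dimension and in $\log(1/\varepsilon)$.
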